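\documentclass[11pt,a4paper]{article}
\usepackage[hmargin=22mm,vmargin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{Distribution-free estimation of a mean shape modulo similarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $J$ noisy copies of a configuration of $k$ points in $\R^d$, each moved by an arbitrary similarity. The law of the noise is unknown, and the errors at different points may depend on each other in any way. We show that the shape of the configuration can be estimated at the rate $J^{-1/2}$, uniformly in $k$, if the noise has no preferred direction in $\R^d$ and its size is below an explicit fraction of the size of the configuration. The estimator comes from a mean value identity on $SO(d)$. In the plane, the threshold on the size is sharp and no smaller group of rotations suffices: for noise of relative size $\rho$ with $q$-fold symmetry, the minimax error is of order $\rho J^{-1/2}+\rho^q$. We also determine the cost of unbounded noise and obtain the usual nonparametric rate for smooth curves. Finally, we prove that the planar full Procrustes mean is consistent for all mean patterns only if the noise is isotropic.
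\end{abstract}

\section{Introduction}

Contours extracted from images and landmarks placed on anatomical objects are recorded with an arbitrary position, orientation and size. Their variability is also strongly dependent from one point to the next, since a local bulge moves many points together. The usual summary of such data is a Procrustes mean, which may then converge to the wrong shape. This paper asks what has to be known about the noise for the right shape to be recovered from a large sample.

\subsection{The perturbation model}

\paragraph{Deformable model.} Let $d\ge2$, $k>d$ and $J\ge2$. A configuration is a $k\times d$ matrix whose rows are points of $\R^d$. We work with Goodall's model \cite{Goodall},
\begin{equation}\label{eq:model}
Y_j=e^{a_j}(\f+\zeta_j)R_j+\mathbf 1_k\otimes b_j,\qquad j=1,\dots,J,
\end{equation}
where $\f$ is the unknown mean pattern and the $\zeta_j$ are independent copies of a random configuration $\zeta$. The deformations $(a_j,R_j,b_j)\in\R\times SO(d)\times\R^d$ are arbitrary. They may be unbounded, and may depend on each other and on the noise. Thus only the shapes of the $\f+\zeta_j$ are available. Translations are removed by centering, so from now on $Y_j$, $\f$ and $\zeta_j$ have columns that sum to zero, and $b_j=0$.

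\paragraph{Distance between shapes.} We write $|\cdot|$ for the Euclidean norm of a vector, $\|x\|$ for the Frobenius norm of a matrix, $x'$ for its transpose, and $s_1(x)\ge\dots\ge s_d(x)$ for its singular values. Errors are measured by the partial Procrustes distance
\[
\dist(x,y)=\min_{R\in SO(d)}\Big\|\frac{x}{\|x\|}-\frac{yR}{\|y\|}\Big\|\le 2\min\Big\{1,\frac{\|x-y\|}{\|y\|}\Big\}.
\]

\paragraph{Two kinds of symmetry.} The noise is \emph{isotropic} if its law is invariant under all orthogonal maps of the $d(k-1)$-dimensional space of centered configurations. It is \emph{rotation invariant} if $\zeta R$ has the law of $\zeta$ for each $R\in SO(d)$. The second property is much weaker and puts no restriction on the dependence between points. It holds for Gaussian noise with covariance $Id_d\otimes\Sigma$, whatever the $k\times k$ matrix $\Sigma$. It also holds for any random displacement field that is given a uniform random orientation.

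\subsection{Estimation of the shape of the mean pattern}

\paragraph{Procrustes means.} In the plane, the full Procrustes mean is consistent under isotropic noise, and it can be inconsistent otherwise \cite{KM,Le}. For $d=3$, Huckemann \cite{Huck} gives numerical evidence of inconsistency even under isotropic Gaussian noise. The bias of Fr\'echet means in quotient spaces is studied in \cite{DATP,MHP}, and \cite{MHP} proposes bootstrap corrections.

\paragraph{Other estimators.} For Gaussian noise, the likelihood of a planar shape is known \cite{DM91}. When there is no scaling, moment estimators are available for Gaussian noise \cite{Lele,PSB} and for specified elliptical laws \cite{DGCL}. In a related problem without scaling, \cite{CG} recovers a sphere under noise of unknown law with independent coordinates. That method factors the characteristic function of the data into a signal part and a noise part, which is not possible after arbitrary scalings.

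\paragraph{Increasing the number of points.} Our starting point is the work of Bigot and Charlier \cite{BC}. They let $\f$ be a smooth planar curve sampled at $k$ points, and apply a low-pass filter before the Procrustes step. Their noise is Gaussian, with largest covariance eigenvalue $\gamma$, and their rotations and scalings are small. For Sobolev smoothness $s$, they prove consistency as $k\to\infty$ provided that $\gamma=o(k^{2s/(2s+1)})$. Their bound does not tend to zero as $J\to\infty$, because the filter has to remove the noise from each curve separately. Smooth perturbations of fixed amplitude, for which $\gamma$ is of order $k$, are not covered.

\subsection{Main contribution}

Fix $0<\kappa<1$. We use three assumptions.

\begin{hyp}\label{A1}
The mean pattern is not flat: $s_d(\f)\ge\kappa\,s_1(\f)>0$.
\end{hyp}
\begin{hyp}\label{A2}
The noise is rotation invariant.
\end{hyp}
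\begin{hyp}\label{A3}
The noise satisfies $\P\big(s_1(\zeta)>\rho\,s_1(\f)\big)\le\eps$.
\end{hyp}

Let $\M(\rho,\eps)$ be the class of pairs $(\f,\zeta)$ that satisfy them. For a class $\M$, the minimax risk is
\[
\mathcal R_J(\M)=\inf_{\tilde{\f}}\ \sup\ \E\dist^2(\tilde{\f},\f),
\]
where the infimum is over all estimators and the supremum is over $\M$ and all deformations. Let $e$ be a unit vector and let $U$ be uniform on the unit sphere of $\R^d$. Put
\[
\rho_d=\exp\big(-\E\log|e+U|\big).
\]
Then $\rho_2=1$ and $\rho_3=\frac12\exp(\frac12)\approx0.82$. For every $d$ we have $1/\sqrt2\le\rho_d\le1$, by concavity of the logarithm and subharmonicity of $\log|x|$.

\begin{theorem}\label{th:main}
Let $0<\rho<\rho_d$. There are constants $c,C>0$, depending only on $(d,\rho,\kappa)$, such that the following holds for all $k>d$, $J\ge2$ and $\eps\in[0,1]$.
\begin{itemize}
\item For every $(\f,\zeta)\in\M(\rho,\eps)$ and all deformations, the estimator $\hat{\f}$ of Section~\ref{sec:proc} satisfies
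\begin{equation}\label{eq:main}
\E\dist^2(\hat{\f},\f)\le C\Big(\frac{\sigma^2}{J}+\eps^2\Big),\qquad\text{where }\ \sigma^2=\E\min\Big\{1,\frac{\|\zeta\|^2}{\|\f\|^2}\Big\}.
\end{equation}
\item The minimax risk satisfies
\[
c\,(J^{-1}+\eps^2)\le\mathcal R_J(\M(\rho,\eps))\le C\,(J^{-1}+\eps^2).
\]
\end{itemize}
In the class $\M(1,0)$, the shape of $\f$ is not identifiable.
\end{theorem}

With $\eps=0$, this gives consistency at the parametric rate for fixed $k$, in every dimension. To our knowledge, no such result was available under arbitrary dependence between the points and with no parametric form for the noise. The noise need not be small, and it may be much larger than the thickness $s_d(\f)$ of the object. The estimator uses neither $\kappa$ nor $\eps$. In the plane, the condition $\rho<1$ is sharp. For $d\ge3$ we only show that the critical value of $\rho$ lies in $[\rho_d,1]$.

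The second result measures the effect of preferred directions in the plane. For an integer $q\ge2$, define $\M_q(\rho)$ like $\M(\rho,0)$, but require only that the law of $\zeta$ be invariant under the rotation of angle $2\pi/q$. Thus $q=2$ means that $-\zeta$ has the law of $\zeta$, and $q=4$ is the symmetry of a pixel grid.

\begin{theorem}\label{th:q}
Let $d=2$ and $q\ge2$. There are constants $c,C>0$, depending only on $(q,\kappa)$, such that for all $k\ge3$, $J\ge2$ and $0<\rho\le\frac12$,
\[
c\Big(\frac{\rho^2}{J}+\rho^{2q}\Big)\le\mathcal R_J(\M_q(\rho))\le C\Big(\frac{\rho^2}{J}+\rho^{2q}\Big).
\]
The upper bound is attained by the estimator of Theorem~\ref{th:main} tuned for $\rho=\frac12$, which uses neither $q$ nor the actual noise level.
\end{theorem}

Together, the two theorems settle identifiability in the plane. Suppose that all we know about the noise is that its law is invariant under a given closed subgroup of $SO(2)$, and that $s_1(\zeta)\le\rho\,s_1(\f)$ for a given $\rho>0$. Then \emph{the shape of $\f$ is identifiable if and only if the subgroup is $SO(2)$ and $\rho<1$}.

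Two further results complete the picture. Theorem~\ref{th:rigid} is a converse to the consistency theorem of Kent and Mardia. It confirms, for the planar full Procrustes mean, the belief discussed in \cite{BC} that consistency requires very special noise. Theorem~\ref{th:curve} treats smooth curves, with the rate $(\gamma/Jk)^{2s/(2s+1)}$.

\subsection{Organization of the paper}

Section~\ref{sec:avg} states the identity behind the method and compares it with Procrustes averaging. Section~\ref{sec:ident} describes the obstructions to identifiability. The estimator is defined in Section~\ref{sec:proc}, and its risk is bounded in Section~\ref{sec:cons}. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:tech} three technical lemmas.

\section{Averages over rotations and Procrustes analysis}\label{sec:avg}

\subsection{A mean value identity}

We look for functions of the shape of $\f+\zeta$ whose expectation does not depend on the law of $\zeta$. In the plane, identify points with complex numbers. By Cauchy's formula,
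\begin{equation}\label{eq:cauchy}
\frac1{2\pi}\int_0^{2\pi}\frac{m_2+z_2e^{\ii\theta}}{m_1+z_1e^{\ii\theta}}\,d\theta=\frac{m_2}{m_1}\qquad\text{if }|z_1|<|m_1|.
\end{equation}
Bookstein's coordinates \cite{Book} are ratios of this form. They are therefore unbiased under any rotation invariant noise, provided that the noise on the baseline is shorter than the baseline. Their bias under Gaussian noise was studied by Mardia and Dryden \cite{MD94}, which is the closest precedent for our approach.

There is no complex structure to use when $d=3$. Nevertheless, the imaginary part of \eqref{eq:cauchy} extends to every dimension.

\begin{theorem}\label{th:identity}
Let $M,Z\in\R^{d\times d}$, and let $u$ be a unit column vector with $|u'Z|<|u'M|$. Then, for the Haar probability measure on $SO(d)$,
\begin{equation}\label{eq:identity}
\int_{SO(d)}\frac{\det(M+ZR)}{|u'(M+ZR)|^d}\,dR=\frac{\det M}{|u'M|^d}.
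\end{equation}
\end{theorem}

The proof combines Newton's shell theorem with Gauss's flux theorem. The function $u\mapsto\det M/|u'M|^d$ is, up to sign, an angular central Gaussian density \cite{Tyler}. It is unchanged when $M$ is replaced by $e^aMR$, and it determines an invertible $M$ up to this replacement. So \eqref{eq:identity} gives an unbiased estimate of a complete set of shape coordinates.

\subsection{Comparison with the full Procrustes mean}\label{sec:gpa}

Let $d=2$, and identify the centered configurations isometrically with $\C^{k-1}$. The full Procrustes population means of $\f+\zeta$ are the shapes of the leading eigenvectors of
\[
\Gamma(\f)=\E\,\frac{(\f+\zeta)(\f+\zeta)^*}{\|\f+\zeta\|^2},
\]
see \cite[Section 2]{Huck}. For isotropic noise, $\f$ is such an eigenvector \cite{KM}. No other noise law has this property for all mean patterns.

\begin{theorem}\label{th:rigid}
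Let $d=2$ and $k\ge3$, and let $\zeta$ have any law. If $\f$ is an eigenvector of $\Gamma(\f)$ for Lebesgue almost every $\f\in\C^{k-1}$, then $\zeta$ is isotropic.
\end{theorem}

The Procrustes mean also fails for small, smooth, rotation invariant noise. Consider the two orthonormal configurations
\begin{equation}\label{eq:circle}
\xi_0=k^{-1/2}\big(e^{2\pi\ii\ell/k}\big)_{\ell=1}^k,\qquad \xi_1=\overline{\xi_0}.
\end{equation}
Take $\f=\xi_0$ and $\zeta=te^{\ii\theta}(\xi_0+\xi_1)$, with $t>0$ and $\theta$ uniform. Then
\[
\xi_1^*\,\Gamma(\f)\,\xi_0=\E\,\frac{t\cos\theta+t^2}{1+2t\cos\theta+2t^2}=\frac12\Big(1-\frac1{\sqrt{1+4t^4}}\Big)>0,
\]
so $\f$ is not an eigenvector. The data contain only the frequencies $\pm1$. Hence neither a low-pass filter nor a larger $k$ reduces this bias.

\section{Identifiability conditions}\label{sec:ident}

Call two pairs $(\f,\zeta)$ and $(\tilde{\f},\tilde\zeta)$ \emph{indistinguishable} if $\f+\zeta$ and $\tilde{\f}+\tilde\zeta$ are almost surely nonzero and their shapes have the same law. In that case, take $e^{-a_j}$ equal to the norm of the $j$-th perturbed configuration, and take independent uniform rotations $R_j$. The two samples then have the same law. Hence the minimax risk of any class that contains both pairs is at least $\frac14\dist^2(\f,\tilde{\f})$, for every $J$.

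\begin{proposition}\label{prop:ident}
Each of the following classes contains two indistinguishable pairs, whose mean patterns are at least the stated distance apart.
\begin{enumerate}
\item[(i)] The class $\M(1,0)$, with distance $c(d,\kappa)$.
\item[(ii)] The class $\M(\rho,\eps)$ for $\rho,\eps\in(0,1]$, with distance $c(d,\rho,\kappa)\,\eps$.
\item[(iii)] For $d=2$, the class $\M_q(\rho)$ for $0<\rho\le\frac12$, with distance $c(q,\kappa)\,\rho^q$.
\end{enumerate}
All three constants are positive.
\end{proposition}

In (i), the signal and the noise exchange their roles. In (ii), rare large perturbations hide a small change of $\f$. In (iii), a suitable shape coordinate turns the orbits of the noise into regular $q$-gons, and the problem is to decompose a density on $\C$ into such polygons.

\section{The estimating procedure}\label{sec:proc}

Identity \eqref{eq:identity} needs a baseline along which the signal dominates the noise. We find one from the first $\lfloor J/2\rfloor$ observations, and average over the others. Empirical means over the two halves are denoted by $\E_1$ and $\E_2$.

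The baseline is sought in a subspace $V\subset\R^k$ of dimension at least $d$, with orthogonal projection $\Pi$. Theorems~\ref{th:main} and~\ref{th:q} use $\Pi=Id_k$. For curves, $V$ will be a space of low frequencies. Write $x^0=x/\|\Pi x\|$, with $x^0=0$ if $\Pi x=0$.

\paragraph{Tuning constants.} Given $0<\rho<\rho_d$, put
\[
\bar\rho=\frac{\rho+\rho_d}{2},\qquad \tau=\frac{\bar\rho-\rho}{2},\qquad K=2\sqrt d.
\]
Choose $0<\eta\le\tau/K$ so small that
\begin{equation}\label{eq:beta}
\beta:=-\E\log\max\{\bar\rho\,|e+U|,K\eta\}>0.
\end{equation}
This is possible because $\beta\to\log(\rho_d/\bar\rho)$ as $\eta\to0$. Write $|x|_\eta=\max\{|x|,\eta\}$. Finally, fix a set $\mathcal U$ of unit vectors of $\R^d$, all within distance $\tau$ of the first basis vector $e_1$, such that the matrices $uu'$ form a basis of the symmetric matrices. Such a set exists because a quadratic form that vanishes on an open cone is zero.

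\subsection{Choice of a frame}

A \emph{frame} is a $k\times d$ matrix $B=(v_1,\dots,v_d)$ with orthonormal columns in $V$. First choose a unit vector $v_1\in V$ that maximizes
\begin{equation}\label{eq:crit1}
\E_1\log|v_1'Y^0|_\eta .
\end{equation}
Then complete it to a frame $B$ that maximizes
\begin{equation}\label{eq:crit2}
\E_1\,\frac{\det(B'Y^0)}{|v_1'Y^0|_\eta^d}.
\end{equation}
Ties are broken by a measurable rule that depends only on the criteria. These two problems are not convex, and we do not study their computational cost when $V$ is large.

\subsection{Estimation of the mean pattern}

For a configuration $x$, let $N=B'x^0$, and let $\adj N$ be its adjugate matrix. Define
\[
w_u(x)=\frac{\det N}{|u'N|_\eta^d}\quad(u\in\mathcal U),\qquad
T(x)=\sum_{u\in\mathcal U}\frac{x^0\,(\adj N)\,(Id_d-uu')}{|u'N|_\eta^d}\in\R^{k\times d}.
\]
Put $\bar w_u=\E_2w_u(Y)$ and $\bar T=\E_2T(Y)$. Define two symmetric matrices $\hat S$ and $\hat Q$ by
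\[
\hat S=\sum_{u\in\mathcal U}\bar w_u\,(Id_d-uu'),\qquad u'\hat Qu=\bar w_u^{-2/d}\quad\text{for all }u\in\mathcal U.
\]
The estimator is
\begin{equation}\label{eq:est}
\hat{\f}=\bar T\,\hat S^{-1}\hat Q^{1/2}.
\end{equation}
If some $\bar w_u\le0$, or if $\hat Q$ is not positive definite, let $\hat{\f}$ be a fixed nonzero centered configuration.

The factor $\bar T\hat S^{-1}$ estimates $\f$ up to a linear map of $\R^d$, and $\hat Q^{1/2}$ corrects this map to a similarity. The two criteria and the functions $w_u$ and $T$ are unchanged when $x$ is replaced by $e^axR$. So the deformations have no effect on $\hat{\f}$.

\section{Consistency results}\label{sec:cons}

\subsection{Estimation of a mean configuration}

\begin{theorem}\label{th:upper}
Let $0<\rho<\rho_d$. Suppose that the noise is rotation invariant, and that
\[
s_d(\Pi\f)\ge\kappa\,s_1(\f)>0,\qquad \P\big(s_1(\Pi\zeta)>\rho\,s_1(\Pi\f)\big)\le\eps.
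\]
There is a constant $C=C(d,\rho,\kappa)$ with the following properties.
\begin{enumerate}
\item[(a)] If $\Pi=Id_k$, then \eqref{eq:main} holds.
\item[(b)] If $\eps=0$, then $\E\dist^2(\hat{\f},\f)\le C\,\E\|\zeta\|^2/(J\|\f\|^2)$.
\end{enumerate}
\end{theorem}

Up to the constant, the bound in (b) is the relative mean squared error of the average of the $\f+\zeta_j$, which one could compute if the deformations were known. The part of the noise outside $V$ only needs a finite second moment.

\subsection{Estimation of a mean curve}

Let $f:[0,1]\to\R^d$ be a continuous closed curve whose Fourier coefficients satisfy
\[
\sum_{m\in\mathbb Z}(1+m^2)^s|c_m(f)|^2\le L\qquad\text{for some }s>\tfrac12.
\]
Let $\f$ be the centered version of $(f(\ell/k))_{\ell=1}^k$. As in \cite{BC}, let $A^\lambda_0$ be the projection on the discrete frequencies $0<|m|\le\lambda$. Fix an integer $\lambda_0$, take $\Pi=A_0^{\lambda_0}$, and assume that
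\begin{equation}\label{eq:curve}
s_d(\Pi\f)\ge\kappa_0\sqrt k .
\end{equation}
Every such curve that is not contained in a hyperplane satisfies \eqref{eq:curve} for some $\lambda_0$, some $\kappa_0>0$ and all large $k$. Let $\hat{\f}^\lambda$ be the estimator \eqref{eq:est} computed from the filtered data $A_0^\lambda Y_j$.

\begin{theorem}\label{th:curve}
Let $0<\rho<\rho_d$. Suppose that the noise is rotation invariant and that its covariance matrix has eigenvalues at most $\gamma$, where $\gamma>0$. Put
\[
\eps=\P\big(s_1(\Pi\zeta)>\rho\,s_1(\Pi\f)\big),\qquad \lambda=\max\big\{\lambda_0,\lceil(Jk/\gamma)^{1/(2s+1)}\rceil\big\}.
\]
Then
\[
\E\dist^2(\hat{\f}^\lambda,\f)\le C\Big(\frac{\gamma}{Jk}\Big)^{\frac{2s}{2s+1}}+CJ\eps.
\]
If the noise is Gaussian, then $\eps\le Ce^{-ck/\gamma}$. The constants depend only on $(d,\rho,s,L,\lambda_0,\kappa_0)$.
\end{theorem}

The first term is the usual rate for nonparametric regression from $Jk$ observations of variance $\gamma$. For comparison, the bound of \cite{BC} on the squared error is at least of order $\sqrt{1+\gamma}\,k^{-s/(2s+1)}$ for every $J$. When $\eps=0$, our estimator is consistent as soon as $\gamma=o(Jk)$. The results of \cite{BC} do not require rotation invariance, although the three noise models in their simulations all have it.

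\appendix

\section{Proofs}\label{app:proofs}

The letters $c$ and $C$ denote positive constants that depend only on the parameters named in the statement being proved.

\subsection{Proof of Theorem \ref{th:identity}}

Multiplying $M$ and $Z$ on the left by a rotation, we may take $u=e_1$. Let $m_i$ and $z_i$ be the rows of $M$ and $Z$. By continuity we may assume $z_1\ne0$. Subtracting the same multiple of the first row from another row, in both matrices, changes neither side of \eqref{eq:identity}. So we may also assume that $z_2,\dots,z_d$ are orthogonal to $z_1$.

Replace $R$ by $OR$, where $O$ is uniform on the group $SO(d-1)$ of rotations that fix $z_1$, and average over $O$ first. The first row $x=m_1+z_1R$ does not depend on $O$. Expand the determinant multilinearly in the other rows $m_i+z_iOR$. A term containing $p$ rows of the form $z_iOR$ depends linearly on
\[
z_{i_1}O\wedge\dots\wedge z_{i_p}O\in\Lambda^p(z_1^\perp).
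\]
For $0<p<d-1$, this space has no nonzero invariant vector. Indeed, the coefficient of a basis $p$-vector changes sign when we reverse one coordinate inside its index set and one outside. These terms therefore average to zero. The terms with $p=0$ and $p=d-1$ do not depend on $O$. Their sum is
\[
\det(x,m_2,\dots,m_d)+\det(x,z_2R,\dots,z_dR)=\det(x,m_2,\dots,m_d)+\frac{\det Z}{|z_1|^2}\,\langle x,z_1R\rangle .
\]
The vector $z=z_1R$ is uniform on the sphere of radius $|z_1|$. With $F(z)=(m_1+z)/|m_1+z|^d$, the left side of \eqref{eq:identity} is therefore
\[
\det\big(\E F(z),m_2,\dots,m_d\big)+\frac{\det Z}{|z_1|^2}\,\E\langle F(z),z\rangle .
\]
Since $|z_1|<|m_1|$, the field $F$ is the gradient of a harmonic function near the closed ball of radius $|z_1|$. Its components are harmonic, so $\E F(z)=m_1/|m_1|^d$. Its divergence is zero, so $\E\langle F(z),z\rangle=0$. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

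By invariance, we may assume that the data are independent copies of $X=\f+\zeta$, and that $s_1(\Pi\f)=1$. Then $s_d(\Pi\f)\ge\kappa$ and $1\le\|\f\|\le\sqrt d/\kappa$. Since $\dist\le2$, we may also assume that $\eps$ is smaller than a suitable constant.

Let $\G=\{s_1(\Pi\zeta)\le\rho\}$, and write $\E_\G$ for expectation given $\G$. Given $\G$, the noise is still rotation invariant and $1-\rho\le\|\Pi X\|\le K$. For a frame $B$, put $M=B'\f$, so that $s_1(M)\le1$. Call the frame \emph{good} if
\[
|v_1'\f|\ge\bar\rho\qquad\text{and}\qquad\det M\ge c_0:=\tfrac12\kappa^{d-1}\bar\rho^{\,d}.
\]

\paragraph{Step 1: accurate criteria give a good frame.} Put $\delta_0=\min\{\beta/3,\kappa^{d-1}/4\}$. Suppose that, uniformly over frames, \eqref{eq:crit1} and \eqref{eq:crit2} are within $\delta_0$ of the same expressions with $\E_\G$ in place of $\E_1$. We claim that the selected frame is good.

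Up to a term that does not depend on $v$, the population version of \eqref{eq:crit1} is
\[
\Lambda(v)=\E_\G\log\max\{|v'\f+v'\zeta|,\eta\|\Pi X\|\}.
\]
Given $\G$, the vector $v'\zeta$ is spherically symmetric and has norm at most $\rho$. There is a unit vector $v_*\in V$ with $|v_*'\f|=1$. As $\log|x|$ is subharmonic, $\Lambda(v_*)\ge0$.

The function $\log\max\{|x|,K\eta\}$ is radial and subharmonic. Hence $\E\log\max\{|re+tU|,K\eta\}$ is symmetric in $r,t\ge0$ and nondecreasing in each of them. By \eqref{eq:beta}, it follows that $\Lambda(v)\le-\beta$ whenever $|v'\f|\le\bar\rho$. The selected vector has $\Lambda(v_1)\ge-2\delta_0>-\beta$. So $m:=v_1'\f$ satisfies $|m|>\bar\rho$.

On $\G$ we now have $|v_1'X^0|\ge2\tau/K\ge\eta$, so the truncation in \eqref{eq:crit2} is inactive. By Theorem~\ref{th:identity}, the population version of \eqref{eq:crit2} equals $\det(B'\f)/|m|^d$.

Complete $m/|m|$ to a positively oriented orthonormal basis with vectors $n_2,\dots,n_d$. Choose $p_i\in V$ with $p_i'\f=n_i$ and $|p_i|\le1/\kappa$. The matrix $(v_1,p_2,\dots,p_d)'\f$ has determinant $|m|$. Applying the Gram--Schmidt process to $(v_1,p_2,\dots,p_d)$ divides this determinant by a positive number that is at most $\kappa^{1-d}$. So some frame with first column $v_1$ has population criterion at least $\kappa^{d-1}|m|^{1-d}\ge\kappa^{d-1}$. The selected frame thus has $\det M/|m|^d\ge\kappa^{d-1}/2$, which proves the claim.

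\paragraph{Step 2: the criteria are accurate.} Both criteria have the form $\E_1F(B'\Pi X^0)$, where $F$ is a fixed continuous function on the unit ball of $\R^{d\times d}$. Replacing $\E_\G$ by $\E$ changes the population value by at most $2\eps\sup|F|$, which is at most $\delta_0/2$ for small $\eps$. Moreover,
\[
\|\Pi X^0-\Pi\f^0\|\le2\min\{1,\|\zeta\|\}.
\]
By Lemma~\ref{lem:unif} and Step 1, the selected frame is good with probability at least $1-C\sigma^2/J$.

\paragraph{Step 3: unbiasedness.} Fix a good frame, and put $\Psi=(T,(w_u)_{u\in\mathcal U})$. For $u\in\mathcal U$ we have $|u'M|\ge\bar\rho-\tau=\rho+\tau$, while $|u'B'\zeta|\le\rho$ on $\G$. Hence the truncations are inactive at $\f$, and at $X$ on $\G$. By homogeneity, $x^0$ can then be replaced by $x$ in the definition of $\Psi$.

Theorem~\ref{th:identity} gives $\E_\G w_u(X)=w_u(\f)$. Now let $y\in\R^k$, and let $n\in\R^d$ be orthogonal to $u$. The formula for the determinant of a rank one update gives
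\[
y'X\adj(B'X)\,n=\det\big((B'+ny')X\big)-\det(B'X).
\]
Since $u'(B'+ny')=u'B'$, Theorem~\ref{th:identity} applies to both terms after division by $|u'B'X|^d$. The columns of $Id_d-uu'$ are orthogonal to $u$, so
\begin{equation}\label{eq:unbiased}
\E_\G\Psi(X)=\Psi(\f).
\end{equation}

\paragraph{Step 4: variance.} On $\G$, we can write $T(X)=X\,G(B'X)$, where
\[
G(N)=\sum_{u\in\mathcal U}(\adj N)(Id_d-uu')/|u'N|^d.
\]
Along the segment from $M$ to $B'X$, we have $\|N\|\le K$ and $|u'N|\ge\tau$. So $G$ and its derivative are bounded by $C$ there, and the same holds for $\det N/|u'N|^d$. Since
\[
T(X)-T(\f)=\zeta\,G(B'X)+\f\,\big(G(B'X)-G(M)\big),
\]
we obtain
\begin{equation}\label{eq:lip}
\|\Psi(X)-\Psi(\f)\|\le C\|\zeta\|\qquad\text{on }\G.
\end{equation}
Let $\bar\Psi=\E_2\Psi(X)$. The second half of the sample is independent of the frame. In case (b), \eqref{eq:unbiased} and \eqref{eq:lip} give $\E\|\bar\Psi-\Psi(\f)\|^2\le C\,\E\|\zeta\|^2/J$.

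In case (a), $\|\Psi\|\le C$ everywhere because $\|x^0\|\le1$, and $\|\zeta\|>\rho$ outside $\G$. Hence $\|\Psi(X)-\Psi(\f)\|\le C\min\{1,\|\zeta\|\}$ always, and $\|\E\Psi(X)-\Psi(\f)\|\le C\eps$. This gives $\E\|\bar\Psi-\Psi(\f)\|^2\le C(\sigma^2/J+\eps^2)$.

\paragraph{Step 5: inversion.} If $\bar\Psi=\Psi(\f)$, then $\bar T=\f M^{-1}\hat S$ and $\hat Q=MM'/(\det M)^{2/d}$. Formula \eqref{eq:est} then returns
\[
(\det M)^{-1/d}\,\f\,O,\qquad\text{with } O=M^{-1}(MM')^{1/2}\in SO(d).
\]
This configuration has the shape of $\f$, and its norm is at least one.

The matrix $M$ lies in the compact set $\{s_1(M)\le1,\ \det M\ge c_0\}$. On this set the numbers $\det M/|u'M|^d$ are positive, and the corresponding $\hat Q$ is positive definite. So is $\hat S$, because $\mathcal U$ contains two nonparallel vectors. Also $\|T(\f)\|\le C$. Therefore the map $\bar\Psi\mapsto\hat{\f}$ is $C$-Lipschitz on the ball of radius $c$ around $\Psi(\f)$. Using $\dist\le2$ outside this ball, we get
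\begin{equation}\label{eq:inv}
\dist(\hat{\f},\f)\le C\|\bar\Psi-\Psi(\f)\|
\end{equation}
for every good frame. Steps 2 and 4 now prove both (a) and (b). \qed

\subsection{Proof of Proposition \ref{prop:ident}}\label{app:ident}

Fix a $k\times d$ matrix $B_0$ with centered orthonormal columns. For $0\le t\le1-\kappa$, put
\[
M_t=\mathrm{diag}(1,\dots,1,1-t),\qquad \f_t=B_0M_t.
\]
These patterns satisfy Assumption~\ref{A1}, and $s_1(\f_t)=1$. The function $s_d(x)/\|x\|$ is $1$-Lipschitz for $\dist$, so $\dist(\f_0,\f_t)\ge c(d)\,t$.

\paragraph{Proof of (i).} Let $t=1-\kappa$, and let $R$ be uniform on $SO(d)$. The configurations $\f_0+\f_tR$ and $\f_t+\f_0R^{-1}$ have the same shape. They are nonzero because $\|\f_t\|\ne\|\f_0\|$. The pairs $(\f_0,\f_tR)$ and $(\f_t,\f_0R^{-1})$ both belong to $\M(1,0)$.

\paragraph{Proof of (ii).} Let $Z$ have density $\varphi^2$ on $\R^{d\times d}$, where $\varphi\ge0$ is a fixed smooth radial function supported in the unit ball. Let $\nu$ be the law of $\rho Z$. The Hellinger distance between the laws of $M_0+\rho Z$ and $M_t+\rho Z$ is at most
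\begin{equation}\label{eq:hell}
\|\nabla\varphi\|_{L^2}\;t/\rho .
\end{equation}
In the notation of Lemma~\ref{lem:repr}, let $h_0$ and $h_t$ be the densities of $\mathcal S_{M_0}\nu$ and $\mathcal S_{M_t}\nu$. They are continuous and rotation invariant, and $\int|h_0-h_t|\le Ct$ by \eqref{eq:hell}. For $t>0$, put $h=\max\{h_0,h_t\}+t$. Its integral is $1+\delta$, with $\delta\le Ct$.

For $i\in\{0,t\}$, Lemma~\ref{lem:repr} gives a rotation invariant measure $\nu_i$ such that $\mathcal S_{M_i}\nu_i$ has density $h-h_i$. Its mass is $\delta$. Let $Z_i$ have law $(\nu+\nu_i)/(1+\delta)$. Both pairs $(\f_i,B_0Z_i)$ lead to the density $h/(1+\delta)$, so they are indistinguishable. Moreover, $\P(s_1(Z_i)>\rho)\le\delta$. It remains to take $t=c\eps$ with $c$ small.

\paragraph{Proof of (iii).} Let $\omega=e^{2\pi\ii/q}$, and let $\delta=c_1\rho$ for a small constant $c_1$. We use configurations $X=X_0\xi_0+X_1\xi_1$, with $\xi_0,\xi_1$ as in \eqref{eq:circle} and $X_0,X_1\in\C$. The shape of $X$ is determined by
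\[
y(X)=\delta X_0/X_1\in\C\cup\{\infty\}.
\]
Call the regular polygon with vertices $z+r\omega^l$, $0\le l<q$, \emph{admissible} if $|z|\le\delta$ and $|r|\ge\frac12$. For such a polygon, the perturbations $\zeta^{(l)}=\omega^{-l}(z\xi_0+\delta\xi_1)/r$ satisfy
\[
y(\xi_0+\zeta^{(l)})=z+r\omega^l,\qquad\|\zeta^{(l)}\|\le3\delta.
\]
Call a nonzero finite measure on $\C$ admissible if it is a mixture of uniform measures on the vertex sets of admissible polygons. After normalization, such a measure is the law of $y(\xi_0+\zeta)$ for a noise with $q$-fold symmetry and $\|\zeta\|\le3\delta$. Every radial measure on $\{|y|>1\}$ is admissible, with $z=0$.

Let $P_0$ be the finite radial measure on $\{|y|>1\}$ with density
\[
h(y)=64q\pi\big/\max\{|y|^2-1,\,3\}^2 .
\]
For small $t>0$, let $P_t$ be its image under $\phi_t(y)=(y+t)/(1+ty)$. We show that $P_t$ is admissible when $t=c_2\delta^{q-1}$ and $c_2\le1$ is small.

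The map $\phi_t$ preserves $\{|y|>1\}\cup\{\infty\}$ and the hyperbolic area $(|y|^2-1)^{-2}dy$. The density of $P_t$ is $h(\phi_{-t}(y))|\phi_{-t}'(y)|^2$, where the prime now denotes the derivative. For $|y|\ge3$ we have $|\phi_{-t}(y)|\ge2$, so this density equals $h(y)$. On the annulus $D=\{1<|y|<3\}$, the function $h$ is Lipschitz. Hence $P_t$ has density $h+g$, where $g$ vanishes outside $D$ and $|g|\le Ct$.

We now use Lemma~\ref{lem:poly} and its notation. The linear form $\mathcal P\psi\mapsto\int\psi g$ is well defined on a subspace of $L^1(\mu)$, and its norm is at most $C\delta^{1-q}t\le1$. By the Hahn--Banach theorem, there is a real function $\chi$ on $\mathcal Q$ with $|\chi|\le1$ and
\[
\int\psi g=\int(\mathcal P\psi)\,\chi\,d\mu\qquad\text{for all }\psi\in L^1(D).
\]
Also $\int\mathcal P\psi\,d\mu=\int\psi\,h_1$, where $h_1$ is radial, vanishes outside $D$, and satisfies $0\le h_1\le q\pi\le h$ on $D$. Therefore, for bounded measurable $\psi$,
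\[
\int\psi\,dP_t=\int\psi\,(h-h_1)+\int(\mathcal P\psi)(1+\chi)\,d\mu .
\]
The first term is a nonnegative radial measure, and the second is a nonnegative mixture of admissible polygons. So $P_t$ is admissible.

Let $\zeta$ and $\zeta_\circ$ be the noises associated with $P_t$ and $P_0$. Consider the complex linear map
\[
\Phi(X_0,X_1)=(X_0+tX_1/\delta,\ X_1+t\delta X_0).
\]
It satisfies $y(\Phi X)=\phi_t(y(X))$, and its norm is at most $2$ because $t\le\delta\le1$. Hence the pairs
\[
(\xi_0,\ \zeta)\qquad\text{and}\qquad(\xi_0+t\delta\,\xi_1,\ \Phi\zeta_\circ)
\]
are indistinguishable. Both noises have $q$-fold symmetry and norm at most $6\delta$. As a real $k\times2$ matrix, $\xi_0+a\xi_1$ has singular values $(1\pm a)/\sqrt2$ for $0\le a<1$. So both pairs belong to $\M_q(\rho)$ if $c_1$ is small. The distance between their mean patterns is at least $t\delta/2=c\rho^q$. \qed

\subsection{Proof of Theorems \ref{th:main} and \ref{th:q}}

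\paragraph{Lower bounds.} Take the patterns $\f_0$ and $\f_t$ and the noise $\rho B_0Z$ of Section~\ref{app:ident}, with no deformation. Let $t=c(d,\kappa)\rho/\sqrt J$, with a small constant. By \eqref{eq:hell}, the laws of the two samples are within total variation distance $\frac12$. Le Cam's two-point argument \cite[Chapter 2]{Tsy} then gives
\[
\mathcal R_J(\M(\rho,0))\ge c(d,\kappa)\,\rho^2/J.
\]
The classes $\M(\rho,\eps)$ and $\M_q(\rho)$ both contain $\M(\rho,0)$. Proposition~\ref{prop:ident} supplies the terms $\eps^2$ and $\rho^{2q}$, and the statement about $\M(1,0)$.

\paragraph{Upper bounds.} The upper bounds in Theorem~\ref{th:main} follow from Theorem~\ref{th:upper}(a).

For Theorem~\ref{th:q}, normalize $s_1(\f)=1$ and tune the estimator for the level $\frac12$. We may assume that $\rho$ is smaller than a suitable constant, at most $\frac14$, since otherwise the bound is trivial. By uniform continuity, the criteria \eqref{eq:crit1} and \eqref{eq:crit2} are then always within $\delta_0$ of their values for the noise $\zeta=0$. Step 1 of Section~\ref{app:upper}, applied to that noise, shows that the selected frame is good. Inequalities \eqref{eq:lip} and \eqref{eq:inv} use no symmetry, so they still hold. It remains to prove that
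\[
\|\E\Psi(X)-\Psi(\f)\|\le C\rho^q.
\]
Fix $u\in\mathcal U$, and let $(u,n)$ be a positively oriented orthonormal basis of $\R^2$, so that $Id_2-uu'=nn'$. For a unit vector $y\in\R^k$, view $u'B'X=m_1+z_1$ and $y'X=m_2+z_2$ as complex numbers, split into signal and noise. Then
\[
\frac{y'X\adj(B'X)\,n}{|u'B'X|^2}=\operatorname{Im}\frac{m_2+z_2}{m_1+z_1},
\]
and $y=Bn$ gives $w_u(X)$. Here $|m_1|\ge\frac12$, $|m_i|\le1$ and $|z_i|\le\rho\le\frac14$. For $|\omega|=1$,
\[
\frac{m_2+\omega z_2}{m_1+\omega z_1}-\frac{m_2}{m_1}=\frac{m_1z_2-m_2z_1}{m_1^2}\sum_{p\ge1}\omega^p\Big(-\frac{z_1}{m_1}\Big)^{p-1}.
\]
Averaging over the $q$-th roots of unity leaves only the terms in which $q$ divides $p$. The average is thus at most $C\rho^q$ in modulus, uniformly in $y$. Taking the supremum over $y$ and summing over $\mathcal U$ gives the required bound. \qed

\subsection{Proof of Theorem \ref{th:curve}}

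We may assume that $J\eps\le\frac12$ and $\gamma\le Jk$. Since $s>\frac12$, we have $\|\f\|\le C\sqrt k$. By \eqref{eq:curve}, the pattern $A_0^\lambda\f$ satisfies the first condition of Theorem~\ref{th:upper} with a constant $\kappa$, and its norm is at least $\kappa_0\sqrt k$.

Let $\Omega$ be the event that $s_1(\Pi\zeta_j)\le\rho\,s_1(\Pi\f)$ for all $j$. Its complement contributes at most $4J\eps$ to the risk. Given $\Omega$, the $\zeta_j$ are independent, identically distributed and rotation invariant. As $A_0^\lambda$ has rank at most $2\lambda$,
\[
\E\big(\|A_0^\lambda\zeta_j\|^2\mid\Omega\big)\le4d\lambda\gamma.
\]
Theorem~\ref{th:upper}(b) then gives $\E\big(\dist^2(\hat{\f}^\lambda,A_0^\lambda\f)\mid\Omega\big)\le C\lambda\gamma/(Jk)$.

For $0<|m|\le k/2$ we have $\sum_{l\in\mathbb Z}|m+lk|^{-2s}\le C|m|^{-2s}$. Parseval's identity and the Cauchy--Schwarz inequality give
\[
\frac1k\|\f-A_0^\lambda\f\|^2=\sum_{\substack{-k/2<m\le k/2\\|m|>\lambda}}\Big|\sum_{l\in\mathbb Z}c_{m+lk}(f)\Big|^2\le C\lambda^{-2s}.
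\]
So $\dist^2(A_0^\lambda\f,\f)\le C\lambda^{-2s}$, and the choice of $\lambda$ yields the stated rate.

In the Gaussian case, $\|\Pi\zeta\|^2$ is a sum of at most $2d\lambda_0$ squares of centered Gaussian variables with variances at most $\gamma$. A union bound gives $\eps\le\P(\|\Pi\zeta\|>\rho\kappa_0\sqrt k)\le Ce^{-ck/\gamma}$. \qed

\subsection{Proof of Theorem \ref{th:rigid}}

Put $n=k-1\ge2$. We write $x\in\C^n$ for the mean pattern, and $\partial_j,\bar\partial_j$ for the Wirtinger derivatives.

\paragraph{A potential for $\Gamma$.} The function $W(x)=|x|^2\log|x|^2$ is $C^1$ and has locally integrable second derivatives. Its real Hessian differs from $2\log|x|^2\,Id_{2n}$ by a bounded matrix, and
\[
\bar\partial_i\partial_jW=(1+\log|x|^2)\,\delta_{ij}+x_i\bar x_j/|x|^2 .
\]
Let $p_z=0$ if $|z|\le1$, and let $p_z(x)=W(z)+\nabla W(z)\cdot x+|x|^2\log|z|^2$ otherwise. On any fixed ball, the functions $x\mapsto W(x+z)-p_z(x)$ are bounded in $C^1$ and in $W^{2,1}$, uniformly in $z$. Indeed, for large $z$ they vanish to first order at the origin and have bounded Hessians. So
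\[
w(x)=\E\big[W(x+\zeta)-p_\zeta(x)\big]
\]
is a real $C^1$ function. In the sense of distributions, $\bar\partial_i\partial_jw=\Gamma_{ij}+\ell\,\delta_{ij}$ for a locally integrable function $\ell$.

We have $\Delta W=4n\log|x|^2+4n+4$, and $\log|x|$ is a nonzero multiple of a fundamental solution of $\Delta^n$ in $\R^{2n}$. Hence $\Delta^{n+1}w$ is a nonzero multiple of the law of $-\zeta$. It is therefore enough to show that $\Delta w$ is radial.

\paragraph{Tangential Cauchy--Riemann equations.} Let $\mathcal E=\sum_jx_j\partial_j$. Then $\bar\partial_i\mathcal Ew=(\Gamma(x)x)_i+\ell(x)x_i$. By hypothesis, this vector is proportional to $x$ almost everywhere. Therefore
\[
L_{ij}\,\mathcal Ew=0\qquad\text{for all }i,j,\qquad\text{where }L_{ij}=x_j\bar\partial_i-x_i\bar\partial_j .
\]
Let $H(a,b)$ be the space of harmonic polynomials that are homogeneous of degree $a$ in $x$ and of degree $b$ in $\bar x$. These spaces are pairwise inequivalent irreducible representations of $U(n)$, and their orthogonal sum is $L^2$ of the sphere \cite[Section 12.2]{Rudin}. Let $w_{a,b}$ be the projection of $w$ on $H(a,b)$, taken on each sphere centered at the origin. This projection is an average over $U(n)$ against a character. The group commutes with $\mathcal E$ and preserves the linear span of the $L_{ij}$. So $w_{a,b}$ is $C^1$ and $L_{ij}\,\mathcal Ew_{a,b}=0$.

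Let $b\ge1$. On a given sphere, $\mathcal Ew_{a,b}$ agrees with some $h\in H(a,b)$. The $L_{ij}$ are tangent to the spheres, so $L_{ij}h=0$ on that sphere, and then everywhere by homogeneity. Multiplying by $\bar x_i$ and summing over $i$ gives
\[
b\,x_jh=|x|^2\,\bar\partial_jh .
\]
The polynomial $|x|^2$ is irreducible because $n\ge2$, so it divides $h$. A harmonic polynomial divisible by $|x|^2$ is zero. Thus $\mathcal Ew_{a,b}=0$ whenever $b\ge1$.

\paragraph{Conclusion.} On the component $(a,b)$ we have $2\mathcal E=r\partial_r+a-b$, where $r=|x|$. So for $b\ge1$, the function $w_{a,b}$ is positively homogeneous of degree $b-a$. It is also continuous and vanishes at the origin. Hence $w_{a,b}=0$ for $a\ge b\ge1$. Since $w$ is real, $w_{b,a}=\overline{w_{a,b}}$, so $w_{a,b}=0$ for all $a,b\ge1$.

For $b\ge1$, the function $w_{0,b}$ is homogeneous of degree $b$, so it is a polynomial in $H(0,b)$. Both it and its conjugate $w_{b,0}$ are harmonic. Thus every component of the distribution $\Delta w$ vanishes, except the radial one. \qed

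\section{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:unif}
Let $F$ be continuous on the closed unit ball of $\R^{d\times d}$, and let $\delta>0$. Let $Z,Z_1,\dots,Z_n$ be independent and identically distributed in the closed unit ball of $\R^{k\times d}$, and let $z$ be a point of that ball. Then
\[
\P\Big(\sup_{B'B=Id_d}\Big|\frac1n\sum_{j=1}^nF(B'Z_j)-\E F(B'Z)\Big|>\delta\Big)\le C(F,\delta)\,\frac{\E\|Z-z\|^2}{n},
\]
with a constant that does not depend on $k$.
\end{lemma}

\begin{proof}
Approximate $F$ uniformly within $\delta/4$ by a polynomial. A monomial of degree $p$ in the entries of $B'Z$ is the scalar product of $Z^{\otimes p}$ with a unit tensor. So its empirical deviation is bounded, for all $B$ at once, by $\|n^{-1}\sum_jZ_j^{\otimes p}-\E Z^{\otimes p}\|$. The mean square of this norm is at most
\[
n^{-1}\E\|Z^{\otimes p}-z^{\otimes p}\|^2\le n^{-1}p^2\,\E\|Z-z\|^2.
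\]
Sum over the finitely many monomials and apply Markov's inequality at the level $\delta/2$.
\end{proof}

\begin{lemma}\label{lem:repr}
Fix $M\in\R^{d\times d}$. For a finite absolutely continuous measure $\nu$ on $\R^{d\times d}$, let $\mathcal S_M\nu$ be the image of $\nu(dZ)\,dR$ under the map $(Z,R)\mapsto(M+Z)R/\|M+Z\|$. Let $g$ be a continuous, strictly positive function on the unit sphere of $\R^{d\times d}$, with $g(\theta R)=g(\theta)$ for all $R\in SO(d)$. Then $g$ is the density of $\mathcal S_M\nu$ for some rotation invariant measure $\nu$ of this kind.
\end{lemma}

\begin{proof}
Let $N=d^2$. Choose a continuous function $\chi\ge0$, supported in $[1,2]$, with $\int\chi(r)r^{N-1}dr=1$. Put $p(Z)=\frac23g(Z/\|Z\|)\chi(\|Z\|)$, and let $\nu_A$ have density $A^{-N}p(Z/A)$. This measure is rotation invariant. Its image under $Z\mapsto(M+Z)/\|M+Z\|$ has the continuous density
\[
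\theta\longmapsto\int_0^\infty p(r\theta-M/A)\,r^{N-1}dr,
\]
which tends uniformly to $\frac23g$ as $A\to\infty$. The same holds after averaging over $R$. So for large $A$, the density of $\mathcal S_M\nu_A$ lies between $g/2$ and $3g/4$. Subtracting it from $g$ leaves a function that is continuous, strictly positive, rotation invariant and at most $g/2$. Repeat the construction with this function, and add up the resulting measures.
\end{proof}

The last lemma is a quantitative and local form of a classical fact: a function whose sum over the vertices of every regular $q$-gon is zero must vanish. The terms of the sum are eliminated by finite differences, as in the usual proof of the Darmois--Skitovich theorem.

\begin{lemma}\label{lem:poly}
Let $q\ge2$, $\omega=e^{2\pi\ii/q}$ and $D=\{y\in\C:1<|y|<3\}$. Define
\[
\mathcal Q=\{(z,r)\in\C^2:\ |z|<\delta,\ z+r\omega^l\in D\text{ for }0\le l<q\},
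\]
and let $d\mu=\delta^{-2}dz\,dr$ on $\mathcal Q$, where $dz$ and $dr$ are planar Lebesgue measures. For a real function $\psi\in L^1(D)$, put $\mathcal P\psi(z,r)=\sum_{l=0}^{q-1}\psi(z+r\omega^l)$. If $\delta>0$ is smaller than a constant depending on $q$, then
\[
\|\psi\|_{L^1(D)}\le C(q)\,\delta^{1-q}\,\|\mathcal P\psi\|_{L^1(\mu)}.
\]
\end{lemma}

\begin{proof}
Write $I=\|\mathcal P\psi\|_{L^1(\mu)}$ and $n=q-1$.

\emph{Finite differences.} Parametrize a polygon by its first vertex $y=z+r$ and its center $z$. This change of variables preserves Lebesgue measure, and the vertices become
\[
y_l=\omega^ly+(1-\omega^l)z.
\]
For $y\in D$, put $z(y)=\mp\frac\delta2\,y/|y|$, with the upper sign if $|y|\le2$ and the lower sign otherwise. With this center,
\[
|y_l|=|y|\pm\tfrac\delta2\big(1-\cos\tfrac{2\pi l}q\big)+O(\delta^2).
\]
So for $l\ne0$, the vertex $y_l$ is at distance at least $c\delta$ from the complement of $D$. Hence there is $b=b(q)>0$ such that the polygon $(\tilde y,\tilde z)$ belongs to $\mathcal Q$ whenever
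\begin{equation}\label{eq:near}
\tilde y\in D,\qquad|\tilde y-y|\le b\delta,\qquad|\tilde z-z(y)|\le b\delta.
\end{equation}

For $v\in\C$ and $1\le l\le n$, let $\tau_l$ act on functions of $(y,z)$ by the translation
\[
(y,z)\longmapsto\big(y+v,\ z-\omega^lv/(1-\omega^l)\big).
\]
This translation fixes $y_l$. The $\tau_l$ commute, so
\[
\prod_{l=1}^{n}(\tau_l-1)\,\mathcal P\psi\,(y,z)=\Delta_v^n\psi(y),
\]
where $\Delta_v^n$ is the $n$-th difference with step $v$. Let $D_v$ be the set of $y$ such that the segment $[y,y+nv]$ lies in $D$. Integrate the absolute value of the last identity over $y\in D_v$ and $|z-z(y)|\le b\delta/2$. If $|v|\le c\delta$, all the translated polygons satisfy \eqref{eq:near}. We obtain
\begin{equation}\label{eq:modulus}
\sup_{|v|\le c\delta}\|\Delta_v^n\psi\|_{L^1(D_v)}\le CI.
\end{equation}

\emph{Approximation by a polynomial.} We use the theorem of Johnen and Scherer \cite{JS}. On a bounded Lipschitz domain $D$, for each $\psi\in L^1(D)$ and $0<t\le1$,
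\[
\inf_{\tilde\psi\in W^{n,1}(D)}\Big(\|\psi-\tilde\psi\|_{L^1(D)}+t^n\|\nabla^n\tilde\psi\|_{L^1(D)}\Big)\le C(D,n)\sup_{|v|\le t}\|\Delta_v^n\psi\|_{L^1(D_v)}.
\]
Apply it with $t=c\delta$ and use \eqref{eq:modulus}. Since $D$ is connected, the Poincar\'e inequality of order $n$ then gives a polynomial $p$ in two real variables, of degree less than $n$, with
\begin{equation}\label{eq:whitney}
\|\psi-p\|_{L^1(D)}\le C\delta^{-n}I.
\end{equation}

\emph{Size of the polynomial.} Let $\theta$ be a smooth radial probability density supported in $\{\frac32<|r|<\frac52\}$. Let $\varphi$ be a smooth probability density supported in the open unit disc. Put $\varphi_\delta=\delta^{-2}\varphi(\cdot/\delta)$ and $\theta_\delta=\theta*\varphi_\delta$. As $\theta$ is radial, for each multi-index $\alpha$ with $|\alpha|<n$,
\[
q\,\Big|\int\psi\;\partial^\alpha\theta_\delta\Big|=\Big|\iint\mathcal P\psi(z,r)\,\partial^\alpha\varphi_\delta(z)\,\theta(r)\,dz\,dr\Big|\le C\delta^{-|\alpha|}I.
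\]
The functions $\partial^\alpha\theta_\delta=(\partial^\alpha\theta)*\varphi_\delta$ are bounded uniformly in $\delta$. By \eqref{eq:whitney} and integration by parts,
\[
\Big|\int(\partial^\alpha p)\,\theta_\delta\Big|\le C\delta^{-n}I\qquad\text{for all }|\alpha|<n.
\]
Since $\theta_\delta$ is a probability density on $D$, descending induction on $|\alpha|$ bounds every coefficient of $p$ by $C\delta^{-n}I$. Together with \eqref{eq:whitney}, this proves the lemma.
\end{proof}

\end{document}
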